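# How Many Covariates Can Optimal Full Matching Adjust For? Sharp Thresholds for Instrumental Variables Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full matching is attractive for instrumental variables estimation because it adjusts for covariates without an outcome model. We determine how many covariates it can adjust for. There are $N$ subjects and a growing number $d$ of covariates with independent log-concave components, and the regression functions are Lipschitz. Under overlap alone, the effect ratio estimator based on optimal full matching is consistent for all models if and only if $dN^{-2/d}\to0$, whatever the marginal distributions. This requires about $d^{d/2}$ subjects. When carriers of the instrument are a minority at every covariate value, the threshold is set by a truncated Fisher information. The required sample size then lies between $d^{d/4}$ and $d^{d/3}$, and every intermediate exponent occurs. The rank-based Mahalanobis distance is at the worst end: it gives consistency if and only if $dN^{-3/d}\to0$. Past the threshold, a completely randomized instrument of prevalence $p<1/2$ can produce the estimate $1-2p$ for an exposure with no effect, and the false finding survives sensitivity analysis at every fixed $\Gamma$. The cause is the minimization of distance. A full match formed at random within coarse cells is consistent as soon as $N^{-1/d}\to0$.

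## 1. Introduction

### 1.1. Motivation: Is it safe to match on everything?

Kang, Kreuels, May and Small (2016) used the sickle cell trait as an instrument for the effect of malaria on stunting. They placed 884 children in an optimal full match, using a rank-based Mahalanobis distance with a propensity score caliper. Their case for preferring this design to two-stage least squares rests on its freedom from assumptions about how covariates affect the outcome. Following common advice, they matched on every available covariate.

Their theory begins after the match is made. It assumes that the matched sets have bounded size and that the instrument is randomized within them. Whether the algorithm delivers such sets depends on how many covariates it is given. The authors close by asking how their estimator compares with other nonparametric methods. A first step in any such comparison is to know when the estimator is consistent.

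### 1.2. Large-sample theory for matching

Simulations show that Mahalanobis matching deteriorates as covariates are added (Gu and Rosenbaum, 1993). Stuart (2010) reports that it works well with fewer than eight.

The closest theory holds $d$ fixed. Abadie and Imbens (2006) found the order of the bias of matching with replacement. Sävje (2022) showed that pair matching is generally inconsistent if the propensity score exceeds $1/2$ somewhere. Guo and Rothenhäusler (2023) showed that inexact pair matching can invalidate randomization tests. Jin (2026) proved that optimal pair matching leaves root-$N$ negligible imbalance for $d\le3$, and that this can fail for $d\ge4$. These papers do not cover full matching, and they do not say at what dimension consistency is lost.

Two other lines of work are relevant. Talagrand (1992) found the cost of matching two uniform samples when $N\to\infty$ first and $d\to\infty$ afterwards. Newman, Rinott and Tversky (1983) and Radovanović, Nanopoulos and Ivanović (2010) studied *hubs*, the few points of a high-dimensional sample that are nearest neighbors of many others.

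### 1.3. Full matching with a growing number of covariates

Write $\varepsilon=N^{-1/d}$. Table 1 lists the quantity that decides whether optimal full matching gives a consistent estimate. Its last three rows are cases of one formula, which covers arbitrary and unequal log-concave marginals.

**Table 1.** *Thresholds for consistency. Here $e(x)$ is the probability of carrying the instrument. Sample sizes ignore factors $C^d$.*

| Instrument | Covariates | Deciding quantity | Sample size |
|---|---|---|---|
| Overlap only | Any log-concave marginals, or ranks | $d\varepsilon^2$ | $d^{d/2}$ |
| $e\le1/2$ | Ranks; uniform; exponential | $d\varepsilon^3$ | $d^{d/3}$ |
| $e\le1/2$ | Gamma with shape $\alpha\in(1,2)$ | $d\varepsilon^{2+\alpha}$ | $d^{d/(2+\alpha)}$ |
| $e\le1/2$ | Finite Fisher information, e.g. Normal | $d\varepsilon^4$ | $d^{d/4}$ |

Two different failures lie behind the table. Every matched comparison costs a squared distance of order $d\varepsilon^2$. Once this is not small, the algorithm saves distance by using as few comparisons as possible. It then meets the obstacle that Sävje found for pairs, which full matching is meant to avoid. If $e\le1/2$ this economy is harmless, and consistency persists even though matched subjects drift infinitely far apart. The second failure comes when hubs separate from the rest of the population and take over the matched sets.

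The proofs borrow the change-of-measure and random coding arguments of rate-distortion theory (Shannon, 1959) and the exponential-tailed envelope of Huber (1964). They are given in the Supplementary Materials.

## 2. Methods

### 2.1. Notation

Subjects $a=1,\dots,N$ are i.i.d. from a distribution that may depend on $N$. Subject $a$ has covariates $X_a\in\mathbb R^d$ and a binary instrument $Z_a$. Under instrument value $z$, the exposure and outcome would be $D_a^{(z)}$ and $R_a^{(z)}$. The observed values are $D_a$ and $R_a$.

We call the $N_1$ subjects with $Z_a=1$ *carriers* and the other $N_0$ *noncarriers*. Two subjects are *opposite* if their instrument values differ. Let $e(x)=P(Z=1\mid X=x)$. The effect ratio is
$$\lambda=\frac{\sum_a(R_a^{(1)}-R_a^{(0)})}{\sum_a(D_a^{(1)}-D_a^{(0)})}.$$

### 2.2. Full matching algorithm and inference

A full match divides the subjects into $I$ sets. Set $i$ has $n_i$ subjects, of whom $m_i$ are carriers, and $\min(m_i,n_i-m_i)=1$. A *link* joins two opposite subjects in the same set, so the number of links is
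$$n=\sum_i(n_i-1)=N_0+\sum_i(m_i-1).\tag{1}$$
An optimal full match minimizes the sum of a distance $\delta_{ab}$ over the links (Rosenbaum, 1991; Hansen and Klopfer, 2006).

A set is *large* if $n_i\ge3$. Its *center* is the member who is opposite to all the others. All remaining subjects, including both members of a pair, are *leaves*.

Let $G_i$ be $n_i$ times the carrier-minus-noncarrier difference in mean outcome in set $i$. Define $H_i$ in the same way from the exposure. Kang et al. (2016) estimate $\lambda$ by $\hat\lambda$ and test $\lambda=0$ by referring $T/S$ to the standard Normal distribution, where
$$\hat\lambda=\frac{\sum_iG_i}{\sum_iH_i},\qquad T=\frac1I\sum_iG_i,\qquad S^2=\frac{\sum_i(G_i-T)^2}{I(I-1)}.$$
Their sensitivity analysis holds the outcomes and sets fixed. It bounds the tail probability of $T$ when the odds of being a carrier differ by at most a factor $\Gamma$ within each set.

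### 2.3. Conditions

Throughout, $d\to\infty$ and $\varepsilon=N^{-1/d}\to0$. Section 3.4 explains why this is the relevant range.

- **(C1)** The coordinates of $X$ are independent, with log-concave densities $f_1,\dots,f_d$ of mean 0 and variance 1.
- **(C2)** The distance depends only on covariates and instruments. For a fixed $\beta\in[1,2]$, $\delta_{ab}=|X_a-X_b|^\beta\{1+o_P(1/d)\}$ uniformly in $a\ne b$.
- **(C3)** Given $X$, the instrument is independent of the potential exposures and outcomes, and $\eta\le e(X)\le1-\eta$.
- **(C4)** The potential exposures and outcomes are bounded by $L$, and their conditional means given $X$ are $L$-Lipschitz. Also $|E(D^{(1)}-D^{(0)})|\ge\eta$.

For given covariate distributions, a *model* is a sequence satisfying (C3) and (C4) for some positive constants $\eta$ and $L$. The function $e$ need only be measurable. The estimator is *consistent* if $\hat\lambda-\lambda\to0$ in probability.

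Conditions (C1) and (C2) cover both standard distances, squared or not.

*Mahalanobis distance.* Let the recorded covariates be any invertible affine image of $X$. The distance is affine invariant, and the sample covariance of $X$ is within $O_P(d/\sqrt N)$ of the identity. Since $d=o(\log N)$, (C2) holds.

*Rank-based Mahalanobis distance* (Rosenbaum, 2010). Let the recorded covariates be independent with arbitrary continuous distributions. Take $X$ to be their standardized probability integral transforms, so that each $f_k$ is uniform and (C4) refers to the rank scale. By the Dvoretzky–Kiefer–Wolfowitz inequality, the standardized rank vectors are uniformly within $O_P(d/\sqrt N)$ of the $X_a$. By (4) below, all distances $|X_a-X_b|$ exceed $\varepsilon^2=N^{-o(1)}$ with probability tending to one. Hence (C2) holds.

### 2.4. Truncated Fisher information

For a log-concave density $f$ on the line, define
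$$\iota(f,t)=\int\min\{|f'/f|,\,1/t\}\,|df|.$$
Here $|df|$ is the total variation measure of $f$, and $|f'/f|=\infty$ at a jump. As $t\downarrow0$, $\iota(f,t)$ increases to the Fisher information for location. Put
$$\mathcal I=\sum_{k=1}^d\iota(f_k,\varepsilon),\qquad\Theta=\varepsilon^4\,\mathcal I.$$
Lemma 3 gives $cd\le\mathcal I\le2d/\varepsilon$ for a universal $c>0$, so
$$cd\varepsilon^4\le\Theta\le2d\varepsilon^3.\tag{2}$$

## 3. Thresholds for Consistency

Conditions (C1) and (C2) are in force. Except in Section 3.4, $\hat\lambda$ is computed from an optimal full match.

### 3.1. General instruments

**Proposition 1.** *The estimator $\hat\lambda$ is consistent for every model if and only if $d\varepsilon^2\to0$.*

The counterexamples in the proof have perfect compliance, a binary outcome and no effect of the exposure. They therefore satisfy the exclusion restriction and monotonicity.

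### 3.2. Rare instruments

**Proposition 2.** *If $\Theta\to0$, then $\hat\lambda$ is consistent for every model with $e\le1/2$.*

Here a typical link has length of order $\varepsilon\sqrt d$, which may diverge. The usual argument, which bounds bias by matched distance, then gives nothing. We show instead that linked subjects nearly agree in any Lipschitz function specified in advance.

### 3.3. Beyond the threshold

A *linear caliper* adds to $\delta_{ab}$ any finite nonnegative penalty that vanishes when $|v^T(X_a-X_b)|\le w$. The width $w>0$ is fixed. The unit vector $v$ may depend arbitrarily on the covariates and instruments, for instance through a logistic regression of $Z$ on $X$.

**Proposition 3.** *Assume (C3) and $P(Z=1)\to p\ne1/2$. Suppose either that $\Theta\to\infty$, or that $\liminf\Theta>0$ and $\mathcal I/d\to\infty$. There are nonrandom convex sets $\mathcal H=\mathcal H_N$ and a constant $c>0$ for which the following hold, with random limits taken in probability.*

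*(a) $P\{\operatorname{dist}(X,\mathcal H)\ge c\sqrt\Theta\}\to1$. Nevertheless, at least $|1-2p|N-o_P(N)$ subjects belong to large sets centered in $\mathcal H$. Also $\sum_in_i^2/N\to\infty$.*

*(b) Let $D^{(z)}=z$, and let $R^{(0)}=R^{(1)}$ be binary with conditional mean $\{1-\operatorname{dist}(X,\mathcal H)/(c\sqrt\Theta)\}_+$. Then (C4) holds and $\lambda=0$, but*
$$\hat\lambda\to1-2p,\qquad|T/S|\to\infty.$$

*(c) If $p<1/2$ in (b), the upper bound on the one-sided p-value tends to zero for every fixed $\Gamma$.*

*If the $f_k$ are symmetric, as they are for ranks, all of this remains true with any linear caliper.*

The proposition allows constant $e$. In that case there is no confounding, and the unmatched comparison of carriers with noncarriers is root-$N$ consistent. All of the bias is created by matching.

**Corollary 1.** *For independent continuous covariates and the rank-based Mahalanobis distance, $\hat\lambda$ is consistent for every model with $e\le1/2$ if and only if $dN^{-3/d}\to0$.*

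*Proof.* The standardized uniform density has $\iota(f,\varepsilon)=1/(\sqrt3\,\varepsilon)$. Thus $\Theta=d\varepsilon^3/\sqrt3$ and $\mathcal I/d\to\infty$. If $\Theta\to0$, apply Proposition 2. Otherwise apply Proposition 3 along a subsequence with $e\equiv1/8$. ∎

The other rows of Table 1 follow in the same way. For example, a gamma density of shape $\alpha\in(1,2)$ has $\iota(f,\varepsilon)\asymp\varepsilon^{\alpha-2}$.

### 3.4. Comparison with coarsening

The next design adapts coarsened exact matching (Iacus, King and Porro, 2012). Divide $\mathbb R^d$ into cubes of side $C_0\varepsilon$, with $C_0$ as in Lemma 1. Join each subject to a random opposite subject in the same cube, or to any opposite subject if the cube has none. Then delete redundant edges one at a time until a full match remains.

**Proposition 4.** *With this full match, $\hat\lambda$ is consistent for every model whenever $\varepsilon\to0$.*

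No design gives homogeneous sets with fewer subjects. By (4), almost all links of any full match have squared length at least $cd\varepsilon^2$. Unless $\varepsilon\to0$, the mean squared difference per coordinate does not vanish.

## 4. Implications for the Malaria Study

About one child in eight in the malaria study was a carrier, so the limit in Proposition 3 would be $3/4$. The simulations of Kang et al. (2016) have $N=800$ and $d=5$, for which $d\varepsilon^3\approx0.09$. Their data have $N=884$ and 20 covariate columns before missingness indicators, for which $d\varepsilon^3\approx7.2$. Most of those covariates are categorical, so our results do not show that the published estimate is biased. They do show that good performance with five covariates cannot be assumed to carry over to many more.

Proposition 3 is compatible with the theory of Kang et al., because both premises of that theory fail past the threshold. The sets are unbounded, and the carrier in a large set is systematically its hub. Their efficiency formula is proportional to $N^{-2}\sum_in_i^3/(n_i-1)$, so by part (a) it is also of larger order than $1/N$.

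## 5. Summary

Well-matched sets exist when $d=o(\log N)$. Optimal full matching stops working sooner. Under overlap alone, it fails at $d\sim2\log N/\log\log N$. For a rare instrument the constant 2 becomes a number between 3 and 4, determined by the roughness of the covariate densities. Ranks, which are used for robustness to outliers, give the least favorable value.

Some questions remain. For rare instruments we leave open the window in which $\Theta$ stays between two positive constants and $\mathcal I/d$ is bounded. We do not treat discrete covariates, dependence beyond linear mixing, or limits on set size. The consistency statements for optimal matching are proved without a caliper.

## A. Supplementary Materials: Review of Notation

Constants $c,C>0$ do not depend on $N$, and inequalities are asserted for large $N$. Let $f=\prod_kf_k$, let $\gamma_\sigma$ be the centered Normal density with variance $\sigma$ in each coordinate, and let $h$ denote differential entropy. We use four published facts.

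- **(F1)** A log-concave density on the line with mean 0 and variance 1 is at most 1, and its fourth moment is at most a universal constant. Convolution preserves log-concavity (Lovász and Vempala, 2007).
- **(F2)** If $Y$ has a log-concave density $q$ on $\mathbb R^d$, then $P\{|\log q(Y)+h(q)|\ge t\sqrt d\}\le2e^{-ct}$ for a universal $c$ (Bobkov and Madiman, 2011).
- **(F3)** If $Y$ has independent log-concave coordinates with variances at most $\sigma$, and $g$ is 1-Lipschitz, then $\operatorname{Var}g(Y)\le12\sigma$. This is the Poincaré inequality of Bobkov (1999), tensorized.
- **(F4)** If $Y\sim\gamma_\sigma$ and $g$ is 1-Lipschitz with mean zero, then $Ee^{tg(Y)}\le e^{\sigma t^2/2}$ (Boucheron, Lugosi and Massart, 2013).

By (F1), $0\le h(f)\le(d/2)\log(2\pi e)$. Define $s,\kappa,\mathcal J,\Lambda$ by
$$N(2\pi es)^{d/2}=e^{h(f)},\qquad\kappa=sd,\qquad\mathcal J=\varepsilon^2\mathcal I,\qquad\Lambda=\sqrt d+\mathcal J.$$
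Then $s\asymp\varepsilon^2$, and (2) gives
$$s\Lambda\le C(\sqrt\Theta+\Theta),\qquad\Lambda/d\le d^{-1/2}+2\varepsilon.\tag{3}$$
The definition of $\iota$ shows that $\sum_kt^2\iota(f_k,t)\asymp\mathcal J$ whenever $t\asymp\varepsilon$. A ball of radius $t\sqrt d$ has volume at most $(Ct)^d$, and $f\le1$, so
$$\sup_yP(|X-y|\le t\sqrt d)\le(Ct)^d.\tag{4}$$

A *cover* is any collection of links between opposite subjects that touches every subject. A minimal cover is a disjoint union of stars, and so is a full match. A *test function* is a nonrandom sequence of 1-Lipschitz functions $g:\mathbb R^d\to[0,1]$. Write
$$Q(g)=\sum_{\text{links }ab}\{g(X_a)-g(X_b)\}^2.$$

## B. Supplementary Materials: Consistency

We need six lemmas, which are proved in Section D. The first two reduce consistency to a bound on $Q(g)$.

**Lemma 1.** *(a) For any nonnegative $\delta$, an optimal full match has the least total distance among all covers. Each leaf of a large set is linked to a $\delta$-nearest opposite subject. The distance within a pair is at most the sum of its members' distances to their $\delta$-nearest opposite subjects.*

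*(b) There is a constant $C_0$ such that, in a grid of cubes of side $C_0\varepsilon$, all but $o_P(N)$ subjects share their cube with an opposite subject.*

**Lemma 2.** *Take a full match formed without the exposures and outcomes. Suppose all but $o_P(N)$ links of its large sets have length at most $C\varepsilon\sqrt d$. Then $\sum_in_i^2=o_P(N^2)$. If also $Q(g)=o_P(N)$ for every test function, then $\hat\lambda$ is consistent.*

By Lemma 1 and (C2), the optimal full match meets the length condition of Lemma 2. The next lemma shows that one quantity controls both the upper and the lower bounds.

**Lemma 3.** *Let $q$ be a log-concave density on the line with mean 0 and variance 1, and let $0<t\le1/4$. Put $\sigma=t^2$, $F=q*\gamma_\sigma$ and $J=t^2\iota(q,t)$. With universal constants:*

*(a) $c\le\iota(q,t)\le2/t$ and $F\ge cq$;*

*(b) $\int(q^2*\gamma_\sigma)^{1/2}\le1+3J$;*

*(c) $h(F)-h(q)\le6J$ and $\sigma\int F'^2/F\le12J$;*

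*(d) $\iint q(x)q(y)\gamma_\sigma(x-y)\{F(x)F(y)\}^{-1/2}\,dx\,dy\le1-cJ$.*

The last three lemmas show that a link costs at least $\kappa$ plus a charge for disagreement in $g$, and that the cost $\kappa$ can be attained.

**Lemma 4.** *For a test function $g$, let*
$$\varrho_a=\max_{b\ne a}\Big[\kappa+\tfrac14\{g(X_a)-g(X_b)\}^2-|X_a-X_b|^2\Big]_+.$$
*Then $E\varrho_a\le Cs\Lambda$.*

**Lemma 5.** *Suppose $\Theta$ is bounded, and let $X,X'$ be independent with density $f$. There is a constant $C_*$ such that, for $1\le t\le6\log d$ and every Borel set $A$ with $P(X\in A)\ge e^{-t}$,*
$$P(X\in A,\ X'\in A,\ |X-X'|^2\le\kappa+C_*ts\Lambda)\ge e^{\sqrt d}/N.$$

**Lemma 6.** *Suppose $\Theta$ is bounded. Let $(X_j)$ and $(Y_j)$ be independent samples of size $\ell\in[\eta N/2,N]$ from a density $\rho$ with $\eta f\le\rho\le f/\eta$. There is a data-dependent, randomized permutation $\pi$ with*
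$$E\sum_j(|X_j-Y_{\pi(j)}|^2-\kappa)_+\le C\ell(s\Lambda+1/d).$$

We combine these through a comparison. Suppose $\liminf\kappa>0$. Suppose some cover has $n'\le N$ links and *excess*
$$\mathcal E=\sum_{\text{its links }ab}(|X_a-X_b|^2-\kappa)_+=O_P(N\kappa).$$
Then the optimal full match satisfies
$$\kappa(n-n')+cQ(g)\le\mathcal E+\sum_a\varrho_a+o_P(N).\tag{5}$$

To see this, let $\phi(u)=\kappa(u/\kappa)^{\beta/2}$, which is concave with $\phi(0)=0$. We have $\phi(u)\le\kappa+(u-\kappa)_+$. If $u\ge\kappa+y-\varrho$ with $y\in[0,1]$ and $\varrho\ge0$, then
$$\phi(u)\ge\phi(\kappa+y)-\varrho\ge\kappa+cy-\varrho.$$
Apply the lower bound to each link of the optimal match, charging it to a distinct leaf. Apply the upper bound to the cover. By Lemma 1 and (C2), the sum of $\phi(|X_a-X_b|^2)$ over the optimal links exceeds the sum over the cover by at most $o_P(N\kappa/d)=o_P(N)$. This gives (5).

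*Proof of Proposition 1, sufficiency.* By Lemma 1 and (C2), all but $o_P(N)$ links have length at most $C\varepsilon\sqrt d$, which tends to zero. Hence $Q(g)=o_P(N)$, and Lemma 2 applies. ∎

*Proof of Proposition 2.* The case $\kappa\to0$ was just treated, so by passing to subsequences we may assume $\liminf\kappa>0$. By (3), $s\Lambda\to0$.

Let $r_a$ be the Euclidean distance from subject $a$ to the nearest opposite subject. We first show that
$$\sum_a(r_a^2-\kappa)_+=o_P(N).\tag{6}$$
For each $z$, retain each subject $b$ having $Z_b=z$ with probability $\eta/P(Z=z\mid X_b)$. The retained subjects other than $a$ form a sample from $f$ that is independent of $X_a$. Its size is at least $\eta N/2$ except with exponentially small probability. A nearest neighbor is at least as close as an assigned partner. So Lemma 6 with $\rho=f$, together with exchangeability, bounds the expected excess of the nearest retained subject by $C(s\Lambda+1/d)\to0$. This proves (6).

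Now build a cover. Mark each noncarrier with probability $e(X)/\{1-e(X)\}\le1$. Given the instruments and marks, the carriers and the marked noncarriers are independent samples from the same density, proportional to $ef$. Their sizes differ by $O_P(\sqrt N)$. Pair as many as possible by Lemma 6, and link every other subject to the nearest opposite subject.

This cover has $n'\le N_0+O_P(\sqrt N)$, and $\mathcal E=o_P(N)$ by Lemma 6 and (6). Also $n\ge N_0$ by (1), and $\sum_a\varrho_a=o_P(N)$ by Lemma 4. So (5) gives $Q(g)=o_P(N)$, and Lemma 2 applies. ∎

*Proof of Proposition 4.* Condition on the cube labels, the instruments and the chosen partners. The covariates are then independent. Each has density at most $1/\eta$ times that of $f$ conditioned on its cube. By (F3), a link within a cube has $E\{g(X_a)-g(X_b)\}^2\le C\varepsilon^2$, and its length is at most $C_0\varepsilon\sqrt d$. By Lemma 1(b), only $o_P(N)$ links leave their cube. Lemma 2 applies. ∎

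## C. Supplementary Materials: Inconsistency

One more lemma is needed. It is also proved in Section D.

**Lemma 7.** *Suppose $\mathcal J/\sqrt d\to\infty$. There are nonrandom convex sets $\mathcal H$ with $P\{\operatorname{dist}(X,\mathcal H)\ge c\sqrt\Theta\}\to1$ and the following property. For all but $o_P(N)$ subjects $a$, every $\delta$-nearest opposite subject lies in $\mathcal H$ and within $C\varepsilon\sqrt d$ of $X_a$. If the $f_k$ are symmetric, this also holds with any linear caliper.*

*Proof of Proposition 3.* Under either hypothesis, $\mathcal J^2/d=\Theta\mathcal I/d\to\infty$, so Lemma 7 applies. Together with Lemma 1(a), it shows that large sets centered outside $\mathcal H$ contain $o_P(N)$ subjects in total. Only $o_P(N)$ subjects lie in $\mathcal H$. Hence there are $o_P(N)$ large sets.

Let $N_+$ count the subjects in large sets centered at a carrier, and $N_-$ those in large sets centered at a noncarrier. Noncarriers minus carriers equals $n_i-2$ in a set of the first kind, $-(n_i-2)$ in a set of the second kind, and zero in a pair. Therefore
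$$N_+-N_-=N_0-N_1+o_P(N)=(1-2p)N+o_P(N).\tag{7}$$
By Cauchy–Schwarz, $\sum_in_i^2$ is at least $(N_++N_-)^2$ divided by the number of large sets. This proves (a).

In (b), the conditional mean has a bounded Lipschitz constant because $\liminf\Theta>0$. We have $R_a=1$ whenever $X_a\in\mathcal H$, and $\sum_aR_a=o_P(N)$. In $\sum_iG_i$, the outcome of a center has coefficient $\pm n_i$, while that of a leaf has coefficient at most 2 in absolute value. So $\sum_iG_i=N_+-N_-+o_P(N)$. Since $\sum_iH_i=N$, (7) gives $\hat\lambda\to1-2p$. Lemmas 2 and 7 give $(IS)^2\le2\sum_in_i^2=o_P(N^2)$, so $|T/S|\to\infty$.

For (c), reassign the instrument within sets under the sensitivity model. In a set with one carrier, each member is the carrier with probability at most $\Gamma/n_i$. So the reassigned $(G_i)_+$ has mean at most $\Gamma\sum_{a\in i}R_a$. In any other set, $(G_i)_+\le2\sum_{a\in i}R_a$. By Markov's inequality, the p-value is at most $\max(\Gamma,2)\sum_aR_a$ divided by the observed $\sum_iG_i$. This tends to zero. ∎

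*Proof of Proposition 1, necessity.* Pass to a subsequence on which $\kappa\ge\kappa_0>0$. If $\Theta$ is unbounded, apply Proposition 3 on a further subsequence. So assume that $\Theta$ is bounded. By (3), $s\Lambda+1/d=o(\kappa)$.

Let $F_1$ be the distribution function of $f_1$, which is 1-Lipschitz by (F1). For a large fixed integer $\nu$, put
$$\chi(x)=\sin\{2\pi\nu F_1(x_1)\},\qquad e(x)=\tfrac12+\tfrac14\chi(x).$$
Let $D^{(z)}=z$, and let $R^{(0)}=R^{(1)}$ be binary with conditional mean $(1+\chi)/2$. This is a model with $\lambda=0$ and $P(Z=1)=1/2$.

Carriers and noncarriers both give probability $1/\nu$ to each of the $\nu$ quantile cells of $f_1$. Couple their covariates so that the first coordinates share a cell and the other coordinates agree. Cells inside $[-u,u]$ contribute at most $4u^2/\nu$ to the mean squared difference. The other cells have total probability at most $u^{-2}+2/\nu$, so by (F1) they contribute at most $C(u^{-2}+2/\nu)^{1/2}$. Taking $u=\nu^{1/3}$ bounds the mean squared difference by $W^2=C\nu^{-1/3}\le1$.

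Use this coupling to attach to each noncarrier's covariates $Y$ a point $Y'$ with the carrier distribution. Pair $\min(N_0,N_1)$ carriers with these points by Lemma 6. For each pair,
$$(|X-Y|^2-\kappa)_+\le W\kappa+2(|X-Y'|^2-\kappa)_++(2/W)|Y-Y'|^2.$$
Link the remaining $O_P(\sqrt N)$ subjects to one fixed opposite subject. The resulting cover has $n'=N_0+O_P(\sqrt N)$. On the event $\min(N_0,N_1)\ge N/4$, the mean of $\mathcal E/\kappa$ is at most $NW(1+2/\kappa_0)+o(N)$.

Choose $\nu$ so that $W(1+2/\kappa_0)\le1/40$. By (1), (5), Lemma 4 and Markov's inequality, with probability at least $1/2$,
$$\sum_i(m_i-1)\le N/16+o(N).$$

Since $0\le R_a\le1$, comparing each coefficient in $G_i$ with $\pm2$ gives
$$G_i\ge2\sum_{a\in i}(2Z_a-1)R_a-2(m_i-1).$$
Also $2E\{(2Z-1)R\}=E\{\chi(1+\chi)\}/2=1/4$. Hence $\hat\lambda\ge1/8-o_P(1)$ on an event of probability at least $1/2$, although $\lambda=0$. ∎

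## D. Supplementary Materials: Proofs of the Lemmas

*Proof of Lemma 1.* (a) Every cover contains a full match, which gives the first claim. Replacing the link of a leaf in a large set by that leaf's shortest possible link leaves a cover. So does replacing a pair by the shortest links of its two members.

(b) By (F1), $P(|X|\le2\sqrt d)\to1$. Cubes of side $t\le1$ that meet this ball lie within radius $3\sqrt d$, so there are at most $(C/t)^d$ of them. For $t=2C\varepsilon$ this number is $N2^{-d}$. If a cube has probability $u$, a given subject falls in it with no opposite subject with probability at most
$$u(1-\eta u)^{N-1}\le1/\{\eta(N-1)\}.$$
The sum over these cubes tends to zero. ∎

*Proof of Lemma 2.* The sum $\sum_in_i^2$ counts ordered pairs of subjects in the same set. Pairs and diagonal terms contribute $O(N)$. Terms involving a leaf with a long link contribute $o_P(N^2)$. In every other term the two subjects are within $2C\varepsilon\sqrt d$, and by (4) there are $o_P(N^2)$ such terms.

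Let $g_z(x)=E(R^{(z)}\mid X=x)$. Let $\bar g_{iz}$ be its average over the members of set $i$ with $Z=z$. Given the covariates, instruments and match, $\sum_iG_i$ has mean $\sum_in_i(\bar g_{i1}-\bar g_{i0})$ and variance at most $C\sum_in_i^2$. Because each set is a star,
$$\Big|n_i\bar g_{iz}-\sum_{a\in i}g_z(X_a)\Big|\le\sum_{\text{links }ab\text{ in }i}|g_z(X_a)-g_z(X_b)|.$$
After an affine rescaling, $g_z$ extends to a test function. By Cauchy–Schwarz, the right sides therefore sum to $o_P(N)$. Chebyshev's inequality now gives
$$\sum_iG_i=\sum_a(R_a^{(1)}-R_a^{(0)})+o_P(N).$$
The same argument applies to the exposure, and (C4) keeps the denominator of order $N$. ∎

*Proof of Lemma 3.* Let $B$ be the interval on which $q>0$ and $|q'/q|\le1/t$. Call its endpoints $x_-$ and $x_+$. Let $q_\pm$ be the limits of $q$ at these points from inside $B$, which are zero at an infinite endpoint. Then
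$$\iota(q,t)=\int_Bq'^2/q+(q_-+q_+)/t.$$
The mass outside $B$ is at most $2t\le1/2$, so $B$ has length at least $1/2\ge2t$.

(a) The total variation of $q$ is at most 2, so $\iota\le2/t$. The set $B\cap[-2,2]$ has mass at least $1/4$. Hence
$$1/16\le\sup_Bq\le q_-+\int_B|q'|\le t\iota+\sqrt\iota,$$
which gives $\iota\ge c$. For every $y$, we have $q\ge q(y)/e$ on at least one of $[y-t,y]$ and $[y,y+t]$. Hence $F\ge cq$.

Parts (b)–(d) are invariant under rescaling the line, so we now take $t=1$. Then $B$ has length at least 2. Define $\tilde q=q$ on $B$, and $\tilde q(x)=q_\pm e^{-|x-x_\pm|}$ beyond $x_\pm$. The function $\psi=-\tilde q'/\tilde q$ is nondecreasing with $|\psi|\le1$, and
$$q\le\tilde q,\qquad\int\tilde q\le1+J,\qquad\int\tilde q\,d\psi=\int\psi^2\tilde q=J.$$

(b) Log-concavity gives $q(x+u)\le\tilde q(x)e^{-\psi(x)u}$. Therefore
$$(q^2*\gamma_1)^{1/2}\le\tilde q\,e^{\psi^2}\le\tilde q\,(1+2\psi^2),$$
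and we integrate.

(c) Let $X\sim q$, and let $M$ be $X$ plus independent standard Normal noise. Apply Jensen's inequality, first given $M$ and then unconditionally:
$$h(F)-h(q)=E\log\frac{q(X)}{F(M)}\le2E\log\frac{(q^2*\gamma_1)^{1/2}(M)}{F(M)}\le2\log(1+3J).$$
Since $E(X-M\mid M)=(F'/F)(M)$, we have $E\operatorname{Var}(X\mid M)=1-\int F'^2/F$. The Normal distribution maximizes entropy at a given variance, so
$$E\operatorname{Var}(X\mid M)\ge\frac{e^{2h(X\mid M)}}{2\pi e}=e^{-2\{h(F)-h(q)\}}\ge1-12J.$$

(d) Since $\log\tilde q$ is 1-Lipschitz, $F\le C\tilde q$ everywhere, and $F\ge c\tilde q$ within distance 1 of $B$. Call the integral in (d) $\mathcal Z$. Expanding the square below shows that
$$2(1-\mathcal Z)=\iint q(x)q(y)\gamma_1(x-y)\{F(x)^{-1/2}-F(y)^{-1/2}\}^2dx\,dy\ge c\mathcal D,$$
where
$$\mathcal D=\iint_{x,y\in B,\ |x-y|\le1}\frac{\{F(x)-F(y)\}^2}{q(y)}\,dx\,dy.$$
It remains to show that $\mathcal D\ge cJ$.

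First suppose $x_+$ is finite. The function $u(z)=q(x_++z)/q_+$ satisfies $0\le u(z)\le e^{-z}$ everywhere and $u\ge1/e$ on $(-1,0)$. Consider the class of all measurable $u$ with these two properties. The corresponding functions $e^zu(z)$ form a weak-$*$ compact subset of $L^\infty$. On this set the functional
$$\iint_{[-1,0]^2}\{(u*\gamma_1)(x)-(u*\gamma_1)(y)\}^2dx\,dy$$
is continuous, by dominated convergence. Each $u*\gamma_1$ is real analytic, is positive, and tends to zero at $+\infty$, so it is not constant on $[-1,0]$. The functional therefore has a positive minimum. This gives $\mathcal D\ge cq_+$, and by symmetry
$$q_-+q_+\le C\mathcal D.\tag{8}$$

Next let $r\in[1/2,1]$. The measure $d\psi$ is supported on the closure of $B$, so
$$\int\{F(y-r)-F(y)\}\psi(y)\,dy=\int\Big(\int_{z-r}^zF\Big)d\psi(z)\ge c\int\tilde q\,d\psi=cJ.$$
On the left, the values of $y$ for which $y$ or $y-r$ lies outside $B$ contribute at most $C(q_-+q_+)$, because $F\le C\tilde q$. Apply Cauchy–Schwarz to the remaining values, using $\int_B\psi^2q\le J$, and average over $r$. With (8), this gives $cJ\le C\sqrt{\mathcal DJ}+C\mathcal D$. Hence $\mathcal D\ge cJ$. ∎

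*Proof of Lemma 4.* Let
$$Y_a=\frac{e^{-h(f)}}{f(X_a)}\sum_{b\ne a}\exp\frac{\kappa+\{g(X_a)-g(X_b)\}^2/4-|X_a-X_b|^2}{2s}.$$
In $EY_a$, change variables to the midpoint $x$ and the difference $u$ of the two points. Put $g_x(u)=g(x+u/2)-g(x-u/2)$. The definition of $s$ gives
$$EY_a\le\iint f(x+u/2)\,e^{g_x(u)^2/(8s)}\gamma_s(u)\,du\,dx.$$
The function $g_x$ is odd and 1-Lipschitz. Averaging (F4) over a Normal value of $t$ with variance $1/(2s)$ yields $\int e^{g_x^2/(4s)}\gamma_s\le\sqrt2$. By Cauchy–Schwarz and Lemma 3(b),
$$EY_a\le2^{1/4}\int(f^2*\gamma_{s/4})^{1/2}\le2e^{C\mathcal J}.$$
Finally,
$$\varrho_a\le2s\{|\log f(X_a)+h(f)|+\log(1+Y_a)\}.$$
Take expectations, using (F2) and Jensen's inequality. ∎

*Proof of Lemma 5.* Put $\sigma=s\exp(C_2t\Lambda/d)$, with $C_2$ chosen below. Bounded $\Theta$ implies $\varepsilon\le Cd^{-1/4}$. So (3) gives $t\Lambda/d\to0$, and $\sigma\le2s$ for large $N$.

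Let $M$ be $X$ plus independent $\gamma_{\sigma/2}$ noise, with density $F$. Let $Y$ be a conditionally independent copy of $X$ given $M$. Then
$$P(X\in A,\ Y\in A)=E\{P(X\in A\mid M)^2\}\ge e^{-2t}.$$

By Lemma 3(c) and the variance identity in its proof, $\big|E|X-Y|^2-\sigma d\big|\le C\sigma\mathcal J$ and $h(F)\le h(f)+C\mathcal J$. The squared coordinates of $X-Y$ are independent. They are sub-exponential on the scale $\sigma$, because $X-M$ and $Y-M$ are each Normal. By Bernstein's inequality and (F2), there is a constant $C_1$, not depending on $C_2$, such that
$$\big||X-Y|^2-\sigma d\big|\le C_1t\sigma\Lambda,\qquad F(M)\ge e^{-h(f)-C_1t\Lambda}\tag{9}$$
with probability at least $1-e^{-2t}/2$.

The triple $(X,M,Y)$ has density $f(x)f(y)\gamma_{\sigma/2}(m-x)\gamma_{\sigma/2}(m-y)/F(m)$. Integrate over the values of $m$ allowed by (9). The resulting subdensity of $(X,Y)$ is at most
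$$f(x)f(y)\,e^{h(f)+C_1t\Lambda}\gamma_\sigma(x-y)\le f(x)f(y)\,Ne^{(3C_1-C_2)t\Lambda/2}.$$
Take $C_2=3C_1+8$. On the event (9), $|X-Y|^2\le\kappa+C_*ts\Lambda$ for a constant $C_*$. The probability in the lemma is therefore at least $e^{4t\Lambda-2t}/(2N)\ge e^{\sqrt d}/N$. ∎

*Proof of Lemma 6.* We build a fractional matching of the population and then round it on the sample. Let
$$\bar K=2\eta^{-2}Ne^{-\sqrt d},\qquad t_*=\lceil5\log d\rceil,\qquad E_t=\{(x,y):|x-y|^2\le\kappa+C_*ts\Lambda\}.$$
For $t=1,\dots,t_*$ in turn, choose a symmetric function $K_t$ with $0\le K_t\le\bar K1_{E_t}$ to maximize $\int u_t\rho$, subject to
$$u_t(x):=\int(K_1+\dots+K_t)(x,y)\rho(y)\,dy\le1.$$
A maximizer exists by weak compactness in $L^2(\rho\otimes\rho)$.

Let $A_t=\{u_t<1\}$. Then $K_t=\bar K$ almost everywhere on $E_t\cap A_t^2$. Otherwise we could add a small constant on a symmetric set where all constraints have uniform slack. It follows that
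$$\bar K\eta^2\iint_{E_t\cap A_t^2}f(x)f(y)\,dx\,dy\le1.$$
Lemma 5 then forces $\int_{A_t}f<e^{-t}$. The mass left unused after stage $t$ is therefore at most $e^{-t}/\eta$. So $K=\sum_tK_t$ has total mass at least $1-Cd^{-5}$, and
$$\iint(|x-y|^2-\kappa)_+K(x,y)\rho(x)\rho(y)\,dx\,dy\le\sum_tC_*ts\Lambda\,e^{1-t}/\eta\le Cs\Lambda.$$

Now form the matrix with entries $K(X_i,Y_j)/\ell$. Given its own point, each row or column sum has mean at most 1 and variance at most $t_*\bar K/\ell\le d^{-10}$. Scale down every row whose sum exceeds 1, and then every such column. The expected mass removed is at most $2\ell d^{-5}$.

The resulting matrix is doubly substochastic. By Birkhoff's theorem it is a mixture of partial permutation matrices, and we draw one of them. Its expected excess is at most $C\ell s\Lambda$, and it leaves an expected fraction at most $Cd^{-5}$ of the points unmatched. Match those arbitrarily. Since $E_\rho|X|^4\le Cd^2$, Cauchy–Schwarz bounds their expected total squared distance by $C\ell d^{-3/2}$. ∎

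*Proof of Lemma 7.* Let $\omega=(\mathcal J\sqrt d)^{1/2}$, so that $\sqrt d\ll\omega\ll\mathcal J=o(d)$. For $\sigma\le1/16$, define
$$\Psi=-\log(f*\gamma_\sigma),\qquad K(x,y)=\gamma_\sigma(x-y)e^{\Psi(y)}.$$
The function $\Psi(y)=\sum_k\Psi_k(y_k)$ is convex. Let $\Pi$ be the probability measure with density $K(x,y)f(x)f(y)$. Under $\Pi$, the coordinate pairs $(x_k,y_k)$ are independent and $y$ has density $f$.

*Choice of scale.* Lemma 3(a) gives $E_\Pi(x_k-y_k)^4\le C\sigma^2$ and $0\le\Psi_k\le C-\log f_k$. With (F2), the second bound gives $E_f\Psi_k^2\le C$. Under $\Pi$, $\log K$ therefore has variance at most $Cd$ and mean $(d/2)\log(1/\sigma)+O(d)$. The mean is continuous in $\sigma$. Choose $\sigma$ to make it equal $\log N-2\omega$. Then $\sigma\asymp\varepsilon^2$.

Call $(x,y)$ *good* if
$$Ne^{-3\omega}\le K(x,y)\le Ne^{-\omega}\quad\text{and}\quad|x-y|^2\le C\sigma d.$$
For $C$ large enough, $\Pi(\text{good})\to1$ by Chebyshev's inequality.

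*Most subjects have a good opposite partner.* Fix $z$, and for $b\ne a$ let
$$\alpha_{ab}=\frac{K(X_b,X_a)\,1\{(X_b,X_a)\text{ good},\ Z_b=z\}}{(N-1)P(Z=z\mid X_b)}.$$
Given $X_a$, the sum $\sum_b\alpha_{ab}$ has mean $\Pi(\text{good}\mid y=X_a)$ and variance at most $Ce^{-\omega}$. Thus
$$E\Big|\sum_b\alpha_{ab}-1\Big|\to0.\tag{10}$$
This holds for both values of $z$, so all but $o_P(N)$ subjects have a good opposite partner.

*The partner can be chosen within the caliper.* Suppose the $f_k$ are symmetric, and let
$$\mathbf A=\frac1N\sum_{a\ne b}\alpha_{ab}(X_b-X_a)(X_b-X_a)^T.$$
Under $\Pi$, the coordinates of $x-y$ are now independent with mean zero. Hence $E\mathbf A$ has operator norm at most $C\sigma$.

Each entry of $\mathbf A$ is an average over ordered pairs of terms bounded by $CdK1_{\text{good}}$. We have $K1_{\text{good}}\le N$ and $\int K(x,y)f(x)\,dx=1$. By Lemma 3(a), also $\int K(x,y)f(y)\,dy\le C^d$. Counting the covariances between pairs that share an index bounds the variance of each entry by $C^dd^2/N=N^{-1+o(1)}$.

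It follows that $\|\mathbf A\|=o_P(1)$. Simultaneously for all unit vectors $v$,
$$\frac1N\sum_{a\ne b}\alpha_{ab}1\{|v^T(X_b-X_a)|>w\}\le\|\mathbf A\|/w^2=o_P(1).$$
With (10), all but $o_P(N)$ subjects have a good opposite partner that carries no penalty.

*Location of nearest neighbors.* Suppose $a$ has a good opposite partner with no penalty, and let $b^*$ be a $\delta$-nearest opposite subject. By (C2), the squared distance to $b^*$ exceeds that to the partner by at most $o_P(\sigma)$, uniformly in $a$. So, with probability tending to one, for all such $a$,
$$|X_{b^*}-X_a|\le C\varepsilon\sqrt d,\qquad\log K(X_{b^*},X_a)\ge\log N-3\omega-1.\tag{11}$$

On the other hand, Lemma 3(d) gives a constant $c_0>0$ with
$$E\sum_{b\ne a}K(X_b,X_a)\,e^{\{\Psi(X_b)-\Psi(X_a)\}/2}\le Ne^{-c_0\mathcal J}.$$
With probability at least $1-e^{-\omega}$, every term of this sum is at most $Ne^{\omega-c_0\mathcal J}$. Let $\bar\Psi=E\Psi(X)$. Since $\operatorname{Var}\Psi(X)\le Cd$, we also have $|\Psi(X_a)-\bar\Psi|\le\omega$ with probability tending to one. Combining these facts with (11), for all but $o_P(N)$ subjects,
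$$\Psi(X_{b^*})\le\bar\Psi-2c_0\mathcal J+9\omega+2.$$
As $\omega=o(\mathcal J)$, the point $X_{b^*}$ lies in the convex set
$$\mathcal H=\{x:\Psi(x)\le\bar\Psi-c_0\mathcal J\}.$$

*Distance from a typical subject to $\mathcal H$.* Lemma 3(a) and (c) give $\sigma E|\nabla\Psi(X)|^2\le C\mathcal J$. Since $\sigma\Psi_k'(y_k)=E_\Pi(y_k-x_k\mid y_k)$, we have $\sigma^2E_f\Psi_k'^4\le C$. The variance of $\sigma|\nabla\Psi(X)|^2$ is therefore at most $Cd=o(\mathcal J^2)$. So $|\nabla\Psi(X)|^2\le C\mathcal J/\sigma$ with probability tending to one.

For $x\in\mathcal H$, convexity gives $\Psi(X)-\Psi(x)\le|\nabla\Psi(X)|\,|X-x|$. Hence, with probability tending to one,
$$\operatorname{dist}(X,\mathcal H)\ge\frac{c_0\mathcal J-\omega}{(C\mathcal J/\sigma)^{1/2}}\ge c\sqrt{\varepsilon^2\mathcal J}=c\sqrt\Theta.\qquad∎$$
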